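\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\uprob}{LoMuF}
\newcommand{\dprob}{Di-LoMuF}
\newcommand{\dem}{\vec{d}}
\newcommand{\capa}{\vec{c}}
\newcommand{\flow}{\vec{f}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPQP}{\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})}
\newcommand{\QP}{\mathrm{DTIME}(2^{\mathrm{polylog}\,N})}

\begin{document}

\title{Undirected Target Location for Multi-commodity Flow\\ Is Hard to Approximate within a Power of $\log n$\\[2mm]
\large unless NP has randomized quasi-polynomial algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
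\maketitle

\begin{abstract}
In the target location problem for multi-commodity flow (\uprob), each commodity has several sources, and one target per commodity must be chosen so as to maximize the concurrent flow. Flows may be split arbitrarily. Liu, Pan and Wang introduced the problem and asked how well it can be approximated. We show that the answer on $n$-vertex networks is $(\log n)^{\Theta(1)}$, unless NP has randomized quasi-polynomial algorithms. Our main theorem is that, under this assumption, \uprob\ on \emph{undirected} networks has no $(\log n)^c$-approximation for an absolute constant $c>0$. The proof builds a two-terminal gadget in which bad targets cost a little pole-to-pole capacity even when every edge may be heavily overloaded, and then nests the gadget in itself. We complement it with an $O(\log n/\log\log n)$-approximation by LP rounding. On directed networks this ratio cannot be improved to $(\log n)^{1-\epsilon}$ unless NP has quasi-polynomial algorithms. On undirected networks the optimal exponent remains open, but the LP has integrality gap $\Omega(\sqrt{\log n/\log\log n})$.
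\end{abstract}

\section{Introduction}
An analysis task over geo-distributed data has to collect its input from several datacenters before it can run. The data cannot be produced elsewhere, but the operator is free to decide where each task runs. When many tasks share a wide-area network, these decisions determine which links become congested, and hence how fast the tasks are fed.

Liu, Pan and Wang \cite{LPW} modeled this as the target location problem for multi-commodity flow, \uprob\ for short. Each commodity has supplies at some vertices of a capacitated network. One target is to be chosen for each commodity so that the largest possible common multiple of the supplies can be shipped at once. Given the targets, the best flow is found by linear programming, so the whole difficulty lies in the targets.

They proved that \uprob\ is NP-hard, solved it on undirected trees, and approximated it on undirected graphs within $\max\{\theta-1,1\}$, where $\theta$ is the largest number of sources of a commodity. For the directed version, \dprob, they excluded ratios below 2 unless $\mathrm P=\NP$. Their first open question is the approximability on general networks. They had no lower bound for undirected graphs and no non-trivial algorithm for directed ones.

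There are reasons to expect the undirected problem to be easy. On trees, every commodity can choose an optimal target without looking at the others. On general undirected graphs, an overloaded edge can often be relieved by spreading its flow over detours. Detours are also the classical obstacle to hardness proofs. For undirected congestion minimization, where each demand must follow a single path, the best published lower bound we know is only $\Omega(\log\log n/\log\log\log n)$ \cite{ACGKTZ}. We show that choosing targets is nevertheless polylogarithmically hard, under a standard complexity assumption.

\subsection{Results and Discussion}
Throughout, $n$ is the number of vertices and approximation algorithms run in polynomial time.
\begin{enumerate}
\item Unless $\NP\subseteq\BPQP$, \uprob\ on undirected graphs cannot be approximated within $(\log n)^c$, for an absolute constant $c>0$ (Theorem \ref{thm:main}).

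This is the main result. It concerns the original problem: flows are splittable and every vertex may be a target. The constant $c$ is small, and we do not optimize it.

\item \uprob\ and \dprob\ have a deterministic $O(\log n/\log\log n)$-approximation, even with restricted targets (Theorem \ref{thm:alg}).

The algorithm uses standard rounding. With item 1, and under the same assumption, it places the best ratio for \uprob\ at $(\log n)^{\Theta(1)}$.

\item Unless $\NP\subseteq\QP$, \dprob\ has no deterministic $(\log n)^{1-\epsilon}$-approximation for any $\epsilon>0$ (Theorem \ref{thm:dihard}).

So the exponent of the algorithm is right for directed graphs. The proof is short, which shows how much of the work in item 1 is due to the absence of directions.

\item The LP behind the algorithm has integrality gap $\Omega(\sqrt{\log n/\log\log n})$ on undirected graphs (Theorem \ref{thm:gap}).

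We do not determine the optimal exponent for undirected graphs. This result says that an analysis against the LP cannot bring it below $1/2$.

\item Under the assumption of item 1, polylogarithmic hardness also holds for unit capacities, for symmetric directed graphs and for unsplittable flows (Corollary \ref{cor:variants}). Under that assumption, moreover, $(\log n)^{\Theta(1)}$ targets per commodity are necessary and sufficient for an efficient algorithm to come within a constant factor of the one-target optimum (Theorem \ref{thm:multi}).

The last statement addresses another question of \cite{LPW}, on the effect of allowing several targets.
\end{enumerate}

Here is the idea of the main proof. We build a gadget that consists of many parallel paths between two poles, arranged in groups. The choice of a target determines which groups a commodity crosses. A crossed group is lost for pole-to-pole traffic, but other commodities can cross it at no further loss. The loss thus counts the groups in use, and this number is hard to minimize. We then replace every edge of the parallel paths by a smaller copy of the gadget, repeatedly, so that the losses of the levels add up.

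The obstacle is that a solution may overload all edges by a large factor, and may use the routes built for unchosen targets as detours. We handle this in two ways. The pattern in which commodities meet groups has large girth. Inside a group, different commodities zigzag across the paths in nearly orthogonal directions of a high-dimensional torus, so the route of one commodity is of almost no help to another.

\subsection{Related Work}
The closest work is \cite{LPW}. Placement with a congestion objective has also been studied for replicated data \cite{MMVW,Racke}, for quorum systems \cite{GGMOR}, and for workloads in a cloud \cite{BLNZ}. The last two models have load constraints on vertices, which \uprob\ lacks. Bansal et al.\ \cite{BLNZ} obtain a logarithmic ratio for tree workloads of constant depth from a strengthened LP. Our algorithm is in the same spirit, and rests on the rounding of Raghavan and Thompson \cite{RT,Raghavan}.

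For congestion minimization with single paths, the published lower bounds are $\Omega(\log n/\log\log n)$ on directed graphs \cite{CGKT} and $\Omega(\log\log n/\log\log\log n)$ on undirected graphs \cite{ACGKTZ}, under assumptions similar to ours. The use of large girth against undirected detours comes from this line of work; see Andrews and Zhang \cite{AZ}. Our Lemma \ref{le:system} is a variant of the large-girth Label Cover and Min-Rep instances of Dinitz, Kortsarz and Raz \cite{DKR}. Giving routes their own directions in a lattice is an idea used in \cite{CGKT}, and our directions come from the set systems of Nisan and Wigderson \cite{NW}.

Recursive edge replacement is familiar from diamond graphs \cite{IW}. Chuzhoy and Naor \cite{CN} accumulate congestion with nested jobs of many sizes. Al-Najjar, Ben-Ameur and Leguay \cite{ABL} use edge replacement to amplify a constant gap for robust network design. In our setting each level needs the full gap, and constructing such a level is the main new step. The reduction for \dprob\ follows the one for min-max selection problems in \cite{KKZ}.

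\section{Preliminaries and Problem Statement}
We mostly keep the notation of \cite{LPW}, and write $[L]=\{1,\dots,L\}$.

\subsection{Preliminaries}
A network is a graph $G=(V,E,\capa)$ with positive capacities, $n$ vertices and $m$ edges. It is undirected unless stated otherwise. Parallel edges are allowed, since merging them changes nothing. A demand vector is a vector $\dem\in\real^V$ whose entries sum to zero. After orienting the edges arbitrarily, a flow is a vector $\flow\in\real^E$, and it \emph{satisfies} $\dem$ if its net inflow at each vertex $v$ is $\dem(v)$. A family of flows is \emph{valid} if $\sum_{\flow}|\flow(e)|\le\capa(e)$ for every edge $e$. In a directed graph the orientation is given and flows are non-negative.

A length function is a map $\ell:E\to\real_+$, and $\dist_\ell$ is the shortest-path distance it defines. We bound distances from below in the usual way: if a function on $V$ changes by at most $\ell(e)$ along every edge $e$, then its values at $u$ and $v$ differ by at most $\dist_\ell(u,v)$.

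A Label Cover instance consists of a simple bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling of the vertices satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. The value of the instance is the largest fraction of edges that a labeling satisfies. The instance is biregular if all vertices on the same side have the same positive degree. The next lemma is the PCP theorem \cite{ALMSS,AS} combined with parallel repetition \cite{Raz}, in the regular form of \cite{Feige}.

\begin{lemma}\label{le:LC}
Given a 3-CNF formula of size $N$ and an integer $\gamma\ge2$, one can construct in time $N^{O(\log\gamma)}$ a biregular Label Cover instance with $2\le|\Sigma_A|,|\Sigma_B|\le\gamma^{O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $1/\gamma^2$ otherwise.
\end{lemma}

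We also need the bounded differences inequality.
\begin{lemma}[\cite{McD}]\label{le:McD}
Let $Z$ be a function of $\kappa$ independent random variables that changes by at most $1$ when one variable changes. Then $\Pr[Z\ge \mathbb{E}Z+z]\le\exp(-2z^2/\kappa)$ for every $z>0$.
\end{lemma}

\subsection{Target Location Problem}
A supply vector is a non-positive vector $\dem\in\real^V$. Its sources are the vertices $u$ with $\dem(u)<0$, and $|\dem(u)|$ is the supply at $u$. For $v\in V$, let $\dem\circ v$ be the demand vector obtained by adding $\sum_u|\dem(u)|$ to the entry of $v$.

An instance of \uprob\ is a network with supply vectors $\dem_1,\dots,\dem_k$, one for each commodity. The \emph{value} of targets $v_1,\dots,v_k$ is the largest $\lambda$, possibly infinite, such that a valid family of flows satisfies $\lambda\dem_1\circ v_1,\dots,\lambda\dem_k\circ v_k$. It can be computed by linear programming. The goal is to find targets of maximum value, and we denote this maximum by $\lambda^*$. A $\rho$-approximation finds targets of value at least $\lambda^*/\rho$. \dprob\ is the same problem on directed graphs. With \emph{restricted targets}, each $v_i$ must lie in a given non-empty set $C_i$.

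\begin{lemma}\label{le:dual}
If the targets $v_1,\dots,v_k$ have value at least $\lambda$, then for every length function $\ell$,
\[\lambda\sum_{i}\sum_{u}|\dem_i(u)|\,\dist_\ell(u,v_i)\le\sum_e\capa(e)\ell(e).\]
\end{lemma}
\begin{proof}
Decompose the flows into paths and discard cycles. The total length of the paths, weighted by the amounts they carry, lies between the two sides.
\end{proof}

\section{Hardness of \uprob}\label{sec:hard}
We first say what is required of a gadget. Two lemmas then supply its ingredients, and the gadget itself is built in Section \ref{sec:gadget}.

\subsection{Gadgets and Amplification}
A \emph{gadget} of width $\omega$ is an instance of \uprob\ with two distinguished vertices $p,p'$, the \emph{poles}, and $\omega$ edge-disjoint paths from $p$ to $p'$, the \emph{strands}. Edges of strands are called \emph{main} and have capacity 1. The other edges are \emph{side} edges. A \emph{spot} is a set consisting of one vertex, or of the two ends of a main edge.

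Let $h\ge2$ be an integer and let $\rho>0$. A gadget is \emph{$h$-easy} if, for some targets $v_i$, a valid family of flows satisfies every $\dem_i\circ v_i$ and also sends $(1-1/h)\omega$ units from $p$ to $p'$. It is \emph{$(h,\rho)$-hard} if, for every choice of one spot $X_i$ per commodity, there are a length function $\ell$ and a number $\Lambda>0$ such that
\begin{itemize}
\item[(H1)] every strand has length $\Lambda$, and $\dist_\ell(p,p')=\Lambda$;
\item[(H2)] $\sum_{e\text{ side}}\capa(e)\ell(e)\le\Lambda\omega/h$;
\item[(H3)] $\sum_i\sum_u|\dem_i(u)|\,\dist_\ell(u,X_i\cup\{p,p'\})\ge\rho\Lambda\omega/h$.
\end{itemize}

Given a gadget $\Gamma$, define instances $\Gamma_0,\Gamma_1,\dots$ with two poles each. $\Gamma_0$ is an edge of capacity 1 between the poles and has no commodities. To get $\Gamma_j$, replace every main edge of $\Gamma$ by a fresh copy of $\Gamma_{j-1}$, identifying the poles of the copy with the ends of the edge. Keep the commodities of $\Gamma$ and of all the copies. Finally divide all capacities and supplies by $\omega$. Any vertex of $\Gamma_j$ may be the target of any of its commodities.

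\begin{lemma}\label{le:amplify}
If $\Gamma$ is $h$-easy, then $\Gamma_h$ has $\lambda^*\ge1/4$. If $\Gamma$ is $(h,\rho)$-hard, then $\Gamma_h$ has $\lambda^*\le2/\rho$.
\end{lemma}
\begin{proof}
\textbf{Part 1:} $\Gamma$ is easy. Put $\lambda_j=(1-1/h)^j$. We show by induction that, for suitable targets, $\Gamma_j$ can carry all its commodities at rate $\lambda_j$ together with $\lambda_j$ units between the poles. This is clear for $j=0$.

Consider $\Gamma_j$ before the division by $\omega$. Each copy of $\Gamma_{j-1}$ carries its own commodities at rate $\lambda_{j-1}$, and can in addition serve as an undirected edge of capacity $\lambda_{j-1}$. So we can add the flows that make $\Gamma$ easy, scaled by $\lambda_{j-1}$. All commodities now have rate $\lambda_{j-1}\ge\lambda_j$, and $\lambda_j\omega$ units go between the poles. Dividing by $\omega$ completes the induction. Finally, $\lambda_h\ge1/4$.

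\textbf{Part 2:} $\Gamma$ is hard. We show by induction that for any targets $v_i$ in $\Gamma_j$ there is a length function with $\dist(p,p')\ge1$ and
\begin{equation}\label{eq:induct}
\sum_e\capa(e)\ell(e)\le1+\frac jh,\qquad
\sum_i\sum_u|\dem_i(u)|\,\dist(u,\{v_i,p,p'\})\ge\frac{j\rho}{h}.
\end{equation}
For $j=h$, Lemma \ref{le:dual} then gives $\lambda^*\le2/\rho$. For $j=0$, give the edge length 1.

Let $j\ge1$. For a commodity $i$ of $\Gamma$, let $X_i=\{v_i\}$ if $v_i$ is a vertex of $\Gamma$. Otherwise let $X_i$ be the ends of the main edge whose copy contains $v_i$. Take a length function $\ell_0$ on $\Gamma$ satisfying (H1)--(H3), scaled so that $\Lambda=1$. The lengths of the main edges then sum to $\omega$.

Side edges keep their lengths. In the copy that replaces a main edge $e$, treat every target outside the copy as if it were a pole of the copy. Take the lengths given by induction and multiply them by $\ell_0(e)$.

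Crossing this copy from pole to pole costs at least $\ell_0(e)$. So distances between vertices of $\Gamma$ are at least their $\ell_0$-distances, and $\dist(p,p')\ge1$. For a commodity $i$ of $\Gamma$, every path from a source to $v_i$ meets $X_i$. For a commodity of a copy, every path from a source that leaves the copy meets a pole of the copy. Hence the second sum in \eqref{eq:induct} is at least
\[\frac1\omega\Big(\frac{\rho\omega}{h}+\sum_{e\text{ main}}\ell_0(e)\,\frac{(j-1)\rho}{h}\Big)=\frac{j\rho}h .\]
The first sum is at most
\[\frac1\omega\Big(\frac\omega h+\sum_{e\text{ main}}\ell_0(e)\Big(1+\frac{j-1}h\Big)\Big)=1+\frac jh.\qedhere\]
\end{proof}

\subsection{A Sparse Form of Label Cover}
Fix a formula of size $N$, an integer $\gamma\ge2$, and the instance of Lemma \ref{le:LC}. For the rest of Section \ref{sec:hard}, let
\[K=|\Sigma_A|,\qquad h=|\Sigma_B|,\qquad L=14K\gamma .\]

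A \emph{system} consists of a set $I$ of \emph{tasks} and a set $\cG$ of \emph{groups}, with the following structure. Every task has a \emph{window} in $[L^2]$. Task $i$ has $KL^2$ \emph{incidences} $\nu=(i,r,\alpha,\tau)$, where $r\in[L]$ is the \emph{row}, $\alpha\in\Sigma_A$ and $\tau\in[L]$. Every incidence $\nu$ lies in a group $g(\nu)$. The \emph{incidence graph} $\cH$ is the bipartite multigraph on $I\cup\cG$ with one edge from $i$ to $g(\nu)$ for each incidence $\nu$ of $i$. Two parallel edges count as a cycle of length 2.

A \emph{cell} is a pair of a group and a window. An incidence lies in the cell given by its group and the window of its task. A \emph{selection} gives labels $\alpha_i\in\Sigma_A$ to some of the tasks, and \emph{selects} the $L^2$ incidences $(i,r,\alpha_i,\tau)$ of each labeled task. Its \emph{waste} is the number of selected incidences minus the number of cells that contain one.

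\begin{lemma}\label{le:system}
In randomized time $N^{\gamma^{O(1)}}$ one can construct a system with the following properties, where $\kappa=\gamma|\cG|/h$.
\begin{itemize}
\item[(a)] $|I|\le\kappa$, and $\cH$ has no cycle of length at most $2L^2+2$.
\item[(b)] If the formula is satisfiable, some selection labels every task and has all its selected incidences in at most $|\cG|/h$ groups.
\item[(c)] If it is not, then with probability at least $1/2$ we have $|I|\ge\kappa/2$ and every selection has waste at most $\kappa L^2/\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $M=8(\gamma|B|K^2L^4)^{L^2+1}$ and $M'=|A|L^2M$. For each $(b,\beta)\in B\times\Sigma_B$, create $M'$ groups of type $(b,\beta)$. For each window and each $a\in A$, create $\gamma|B|M$ tasks of type $a$. The number of tasks is $\gamma|B|M'=\kappa$.

Place the incidences independently. For an incidence $(i,r,\alpha,\tau)$ of a task of type $a$, choose a uniformly random neighbor $b$ of $a$, and then a uniformly random group of type $(b,\pi_{ab}(\alpha))$. Afterwards, as long as $\cH$ has a cycle of length at most $2L^2+2$, delete a task on that cycle. This gives (a).

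For (b), take a labeling that satisfies all edges and give each task the label of its type. Only groups of types $(b,\text{label of }b)$ are used. We prove (c) in two steps, both of which concern the system before the deletions.

\textbf{Step 1:} there are few short cycles. A cycle of length $2j$ is described by $j$ tasks and two incidences of each. It requires $j$ disjoint pairs of incidences to share a group, which has probability at most $(1/M')^j$. The expected number of such cycles is therefore at most $(\kappa K^2L^4/M')^j=(\gamma|B|K^2L^4)^j$. The sum over $1\le j\le L^2+1$ is at most $M/4$. So with probability at least $3/4$, at most $M\le\kappa/2$ tasks are deleted.

\textbf{Step 2:} every selection has small waste. Fix a window and labels for all its $\kappa/L^2$ tasks. This selects $\kappa$ incidences. For $b\in B$, consider the tasks of the window whose type $a$ is adjacent to $b$, and let $x_b(\beta)$ be the fraction of them whose label is sent to $\beta$ by $\pi_{ab}$.

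Give each $a\in A$ the label of a random task of type $a$ in the window, and give each $b$ a label maximizing $x_b$. By biregularity, the expected fraction of satisfied edges is the average of $\max_\beta x_b(\beta)$ over $b$. Hence
\[\sum_{b}\sum_\beta x_b(\beta)^2\le\sum_b\max_\beta x_b(\beta)\le|B|/\gamma^2 .\]
Again by biregularity, a given group of type $(b,\beta)$ receives $\kappa x_b(\beta)/(|B|M')=\gamma x_b(\beta)$ selected incidences in expectation. The waste is at most the number of pairs of selected incidences that share a group. So its expectation is at most
\[\frac12M'\gamma^2\sum_b\sum_\beta x_b(\beta)^2\le\frac{M'|B|}2=\frac\kappa{2\gamma}.\]
Moving one incidence changes the waste by at most 1. By Lemma \ref{le:McD}, the waste exceeds $\kappa/\gamma$ with probability at most $\exp(-\kappa/(2\gamma^2))$.

Each window has $K^{\kappa/L^2}\le\exp(\kappa/(4\gamma^2))$ labelings, and $\kappa/(4\gamma^2)\ge L^2$. So the probability that some labeling of some window has waste above $\kappa/\gamma$ is at most $L^2\exp(-L^2)\le1/4$. Waste is additive over windows, and it does not increase when tasks are deleted or left unlabeled. Together with Step 1, this proves (c).
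\end{proof}

\subsection{Nearly Orthogonal Lines}
The strands of a group will be indexed by a set $Y$, and each task will cross them along its own family of lines. The next lemma says that moving along the lines of one task makes almost no progress for another.

\begin{lemma}\label{le:lines}
In time $2^{(L\log\kappa)^{O(1)}}$ one can construct a set $Y$ and, for every task $i$, a function $H_i:Y\to[0,L]$ and a partition of $Y$ into sequences $(y_1,\dots,y_L)$, called $i$-lines, with the following properties. Let $\iota_i(y)\in[L]$ be the position of $y$ in its $i$-line, and let $j\ne i$ be another task.
\begin{itemize}
\item[(L1)] $\iota_i(y)-1\le H_i(y)\le\iota_i(y)$ for all $y$.
\item[(L2)] If $y,y'$ are consecutive on a $j$-line, then $|H_i(y)-H_i(y')|\le L^{-3}$.
\item[(L3)] At most $|Y|/L^3$ of the pairs $\{y,y'\}$ that are consecutive on a $j$-line have $\iota_i(y)\neq\iota_i(y')$.
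\end{itemize}
\end{lemma}
\begin{proof}
Let $d=\lceil\log_2\kappa\rceil$, and take a prime $q$ with $dL^3\le q\le2dL^3$. Assign distinct polynomials of degree less than $d$ over $\mathbb F_q$ to the tasks, and let $S_i\subseteq\mathbb F_q^2$ be the graph of the polynomial of $i$. Then $|S_i|=q$ and $|S_i\cap S_j|\le d\le q/L^3$.

Let $Y$ be the set of vectors indexed by $\mathbb F_q^2$ with entries in $\mathbb Z/2Lq\mathbb Z$, and let $w_i\in Y$ be the indicator vector of $S_i$. Let $\sigma_i(y)\in\{0,\dots,2Lq-1\}$ be the sum of the entries of $y$ over $S_i$, modulo $2Lq$. Call $\lfloor\sigma_i(y)/q\rfloor$ the layer of $y$. Adding $w_i$ maps each of the $2L$ layers bijectively to the next, cyclically.

The $i$-lines are the sequences $(y,y+w_i,\dots,y+(L-1)w_i)$ for $y$ in layer 0, and $(y,y-w_i,\dots,y-(L-1)w_i)$ for $y$ in layer $2L-1$. They partition $Y$, and the points in position $l$ are those of layers $l-1$ and $2L-l$. Put
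\[H_i(y)=\min\{\sigma_i(y),\,2Lq-\sigma_i(y)\}/q .\]
Then (L1) holds.

A pair that is consecutive on a $j$-line has the form $\{y,y+w_j\}$. Adding $w_j$ shifts $\sigma_i$ cyclically by $|S_i\cap S_j|\le q/L^3$, which gives (L2). As $\sigma_i$ takes each value equally often, this shift changes the layer for at most a fraction $L^{-3}$ of all $y$. This gives (L3).
\end{proof}

\subsection{The Gadget}\label{sec:gadget}
We build a gadget $\Gamma$ from the system and the lines. All its capacities are 1.

\textbf{Strands.} There is one strand for each pair $(g,y)\in\cG\times Y$, and different strands share only the poles. So $\omega=|\cG||Y|$. From $p$ to $p'$, strand $(g,y)$ consists of an \emph{end edge}, then one \emph{block} for each window $t=1,\dots,L^2$, and then another end edge. Block $t$ consists of an \emph{idle edge}, followed by one edge $e(\nu,y)$ for each incidence $\nu$ in the cell $(g,t)$, in an order that does not depend on $y$. Write $\nu^-(y)$ and $\nu^+(y)$ for the ends of $e(\nu,y)$ nearer to $p$ and to $p'$, respectively.

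\textbf{Commodities.} Each task $i$ is a commodity. It has $L$ new vertices $s_{i,r}$, $r\in[L]$, as its sources. Each of them has supply $|Y|/L$, which is the number of $i$-lines. The task also has $K$ new vertices $v_{i,\alpha}$, $\alpha\in\Sigma_A$, called its \emph{sites}. These are the intended targets.

\textbf{Side edges.} For each task $i$, row $r$, label $\alpha$ and $i$-line $(y_1,\dots,y_L)$, write $\nu_\tau=(i,r,\alpha,\tau)$ and add the following edges:
\begin{itemize}
\item for each $\tau\in[L]$ and $l<L$, a \emph{rung} of $\nu_\tau$, which is $\langle\nu_\tau^+(y_l),\nu_\tau^+(y_{l+1})\rangle$ for odd $l$ and $\langle\nu_\tau^-(y_l),\nu_\tau^-(y_{l+1})\rangle$ for even $l$;
\item for each $\tau<L$, a \emph{link} $\langle\nu_\tau^-(y_L),\nu_{\tau+1}^-(y_1)\rangle$;
\item two \emph{fan edges}, $\langle s_{i,r},\nu_1^-(y_1)\rangle$ and $\langle\nu_L^-(y_L),v_{i,\alpha}\rangle$.
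\end{itemize}
Since $L$ is even, these edges and the main edges $e(\nu_\tau,y_l)$ form a path from $s_{i,r}$ to $v_{i,\alpha}$, which we call a \emph{route}. It visits $L$ groups. In the group of $\nu=\nu_\tau$ it follows the zigzag
\[\nu^-(y_1),\ \nu^+(y_1),\ \nu^+(y_2),\ \nu^-(y_2),\ \nu^-(y_3),\ \dots,\ \nu^+(y_L),\ \nu^-(y_L).\]
Different routes are edge-disjoint, because the $i$-lines partition $Y$.

\begin{lemma}\label{le:easy}
If the formula is satisfiable, then $\Gamma$ is $h$-easy.
\end{lemma}
\begin{proof}
Take the selection of Lemma \ref{le:system}(b). Let $v_{i,\alpha_i}$ be the target of task $i$, and send one unit along each route that ends there. These routes use strands of at most $|\cG|/h$ groups. Send one unit from $p$ to $p'$ along every strand of the other groups.
\end{proof}

\begin{lemma}\label{le:hard}
If the conclusion of Lemma \ref{le:system}(c) holds, then $\Gamma$ is $(h,\gamma/12)$-hard.
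\end{lemma}
\begin{proof}
Fix the spots $X_i$. We use $\Lambda=3L^2$ and write $U=\kappa L^2|Y|$. Since $\omega=h\kappa|Y|/\gamma$,
\begin{equation}\label{eq:unit}
\Lambda\omega/h=3U/\gamma .
\end{equation}

Every vertex $u$ other than a pole has a \emph{node} in $\cH$. It is $g$ if $u$ lies on a strand $(g,y)$, and it is $i$ if $u$ is a source or site of task $i$. Let $\nu$ be an incidence of task $i$. If the node of $u$ is not $i$, let $D_\nu(u)$ be the distance, possibly infinite, from $g(\nu)$ to that node in $\cH-i$. Lemma \ref{le:system}(a) gives the following.

\textbf{Fact 1:} the groups of two distinct incidences of $i$ are at distance more than $2L^2$ in $\cH-i$.

Call the links and fan edges of task $i$ its \emph{private} edges. Every edge at a source or site of $i$ is private to $i$. By construction we also have:

\textbf{Fact 2:} consider an edge that is neither an end edge nor private to $i$. The nodes of its ends are equal if it is a main edge or a rung. They are at distance at most 2 in $\cH-i$ if it is a link, and adjacent if it is a fan edge.

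\medskip\textbf{Step 1:} define the lengths.

If $X_i=\{v_{i,\alpha}\}$, give task $i$ the label $\alpha_i=\alpha$. Leave all other tasks unlabeled. This is a selection. In each cell that contains a selected incidence, declare one such incidence \emph{open}. A group contains at most $L^2$ open incidences. The number of selected incidences that are not open is the waste, so it is at most $\kappa L^2/\gamma$.

Each unlabeled task $i$ gets a \emph{blocked row} $r_i$. If $X_i=\{s_{i,r}\}$, put $r_i=r$. Otherwise the non-pole vertices of $X_i$, if any, have a common node, and it is not $i$. By Fact 1, at most one incidence $\nu$ of $i$ has $D_\nu\le L^2$ at these vertices. If there is one, let $r_i$ be its row. In all remaining cases put $r_i=1$. The fan edges of row $r_i$ that are incident to sites of $i$ are \emph{blocked}.

Consider a rung of an incidence $\nu$ of task $j$, joining strands $(g,y)$ and $(g,y')$. Call it \emph{long} if
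\begin{itemize}
\item[(i)] $\nu$ is selected but not open, or
\item[(ii)] some task $i\neq j$ has an open incidence in $g$ and $\iota_i(y)\ne\iota_i(y')$.
\end{itemize}
The lengths are as follows.
\begin{center}
\begin{tabular}{l|c}
edge & length\\\hline
end edge & $L^2$\\
$e(\nu,y)$ with $\nu$ open & $1$\\
idle edge of a cell with no open incidence & $1$\\
any other main edge & $0$\\
long rung & $2$\\
any other rung & $L^{-3}$\\
link & $5$\\
blocked fan edge & $L^2$\\
any other fan edge & $2L$
\end{tabular}
\end{center}

\textbf{Step 2:} (H1) holds.

Every block has length 1, so every strand has length $3L^2$. For a vertex $u$ on a strand, let $\phi(u)$ be the length of the strand from $p$ to $u$. For the sources and sites of a task in window $t$, let $\phi=L^2+t$.

The ends of a rung occupy the same position on two strands of one group, so they have equal $\phi$. Both ends of a link or fan edge of a task in window $t$ have $\phi\in[L^2+t-1,L^2+t]$. So $\phi$ changes along each edge by at most its length, and $\dist_\ell(p,p')=3L^2$.

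\medskip\textbf{Step 3:} (H2) holds.

There are at most $\kappa KL^2$ incidences. Each has at most $|Y|$ rungs and is followed by at most $|Y|/L$ links. By (L3), at most $L^2\cdot|Y|/L^3$ of its rungs satisfy (ii). Each task has $2K|Y|$ fan edges, of which at most $K|Y|/L$ are blocked. This gives the following bounds.
\begin{center}
\begin{tabular}{l|c|c}
side edges & number at most & total length at most\\\hline
rungs satisfying (i) & $U/\gamma$ & $2U/\gamma$\\
rungs satisfying (ii) & $KU/L$ & $2KU/L$\\
other rungs & $KU$ & $KU/L$\\
links & $KU/L$ & $5KU/L$\\
blocked fan edges & $KU/L^3$ & $KU/L$\\
other fan edges & $2KU/L^2$ & $4KU/L$
\end{tabular}
\end{center}
The sum is $2U/\gamma+13KU/L\le3U/\gamma$. By \eqref{eq:unit}, this is (H2).

\medskip\textbf{Step 4:} if task $i$ is labeled, then each of its sources is at distance at least $L^2$ from $v_{i,\alpha_i}$.

Let $\nu=(i,r,\alpha_i,\tau)$ be a selected incidence of $i$. We define a function $\chi_\nu$, which measures progress along the zigzags of $\nu$, on the non-pole vertices whose node is not $i$.
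\begin{itemize}
\item Suppose that $\nu$ is open and $u$ lies on a strand $(g(\nu),y)$. If $u$ comes before $e(\nu,y)$ on the strand, $\chi_\nu(u)$ is the even one of $\iota_i(y)-1$ and $\iota_i(y)$. If $u$ comes after it, $\chi_\nu(u)$ is the odd one.
\item For any other $u$ on a strand $(g,y)$, let $\chi_\nu(u)=H_i(y)$.
\item On the sources and sites of other tasks, let $\chi_\nu=0$.
\end{itemize}
By (L1), every such vertex $u$ on a strand $(g,y)$ satisfies
\begin{equation}\label{eq:chi}
\iota_i(y)-1\le\chi_\nu(u)\le\iota_i(y),\qquad|\chi_\nu(u)-H_i(y)|\le1 .
\end{equation}
Put
\[\Psi_\nu(u)=\max\{0,\ (\tau-1)L+\chi_\nu(u)-D_\nu(u)\},\]
and let $\Psi_\nu=0$ at the poles. Then $0\le\Psi_\nu\le L^2$. By Fact 1, $\Psi_\nu$ vanishes on the groups of all other incidences of $i$.

\textbf{Claim:} along an edge that is not private to $i$, $\Psi_\nu$ changes by at most the length of the edge. We go through the cases, using Fact 2 for the change of $D_\nu$.
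\begin{itemize}
\item \emph{End edge.} The change is at most $L^2$.
\item \emph{Other main edge.} $D_\nu$ does not change. Neither does $\chi_\nu$, unless $\nu$ is open and the edge is some $e(\nu,y)$. Then $\chi_\nu$ changes by 1 and the length is 1.
\item \emph{Rung of $\nu$.} Let it join positions $l$ and $l+1$ of an $i$-line. If $\nu$ is open, then $\chi_\nu=l$ at both ends, for either parity of $l$. Otherwise the rung is long, and the change is at most 2 by \eqref{eq:chi}.
\item \emph{Rung of another incidence of $i$.} $\Psi_\nu$ vanishes at both ends.
\item \emph{Rung of a task $j\ne i$,} joining strands $(g,y)$ and $(g,y')$. Unless $\nu$ is open and $g=g(\nu)$, the change is at most $L^{-3}$ by (L2). In the remaining case, both ends come before the edge of $\nu$ on their strands, or both come after it. So there is no change if $\iota_i(y)=\iota_i(y')$. Otherwise the rung is long. The change of $\chi_\nu$ is then an integer, and it is at most $2+L^{-3}$ by \eqref{eq:chi} and (L2), hence at most 2.
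\item \emph{Link of a task $j\neq i$.} Its ends lie on strands indexed by the last and first points of a $j$-line. By (L2), $H_i$ differs by at most 1 at these points. So $\chi_\nu$ changes by at most 3, while $D_\nu$ changes by at most 2.
\item \emph{Fan edge of a task $j\neq i$.} The change is at most $L+1\le2L$.
\end{itemize}
This proves the claim.

Let $\Psi$ be the maximum of $\Psi_\nu$ over the selected incidences $\nu$ of $i$. The claim holds for $\Psi$ too. Extend $\Psi$ by $\Psi(v_{i,\alpha_i})=L^2$, and by $\Psi=0$ on the sources and the other sites of $i$. It remains to check the private edges of $i$.

On routes of $i$ with a label other than $\alpha_i$, $\Psi$ vanishes. On a route with label $\alpha_i$, Fact 1 and \eqref{eq:chi} give
\[\Psi(\nu_\tau^-(y_1))\in[(\tau-1)L,(\tau-1)L+1],\qquad\Psi(\nu_\tau^-(y_L))\in[\tau L-1,\tau L].\]
So $\Psi$ changes by at most 2 along its links and fan edges. Thus $\Psi$ changes along every edge by at most its length, and Step 4 follows.

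\medskip\textbf{Step 5:} if task $i$ is unlabeled and $r\neq r_i$, then $\dist_\ell(s_{i,r},X_i)\ge L^2$.

Let $T$ consist of the sites of $i$, its sources other than $s_{i,r_i}$, and the vertices whose node is the group of an incidence of $i$ outside row $r_i$. By the choice of $r_i$, $T$ is disjoint from $X_i$. Distinct incidences of $i$ lie in distinct groups, so the only private edges of $i$ that leave $T$ are the blocked ones.

Suppose that a path $Q$ from $s_{i,r}$ to $X_i$ has length less than $L^2$. It contains no end edge and no blocked edge. Let $u$ be its last vertex in $T$. The next edge of $Q$ is not private to $i$. So the node of $u$ is $g(\nu)$ for an incidence $\nu$ of $i$ outside row $r_i$.

Follow $Q$ from $u$ to the first vertex $u'$ at which $Q$ either ends or continues with a private edge of $i$. Then $u'\neq u$, so $u'\notin T$, and the node of $u'$ is not $i$. By Fact 2, each edge between $u$ and $u'$ changes $D_\nu$ by at most its length. Hence $D_\nu(u')<L^2$.

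If $Q$ continues with a private edge, the node of $u'$ is the group of an incidence of $i$. By Fact 1 this group is $g(\nu)$, so $u'\in T$, a contradiction. If $Q$ ends at $u'$, then $u'\in X_i$, so $r_i$ is the row of $\nu$. This is again a contradiction.

\medskip\textbf{Step 6:} (H3) holds.

Every edge at a pole has length $L^2$. By Steps 4 and 5, each task $i$ therefore has at least $L-1\ge L/2$ sources at distance at least $L^2$ from $X_i\cup\{p,p'\}$. The sum in (H3) is at least
\[\frac\kappa2\cdot\frac L2\cdot\frac{|Y|}L\cdot L^2=\frac U4=\frac\gamma{12}\cdot\frac{\Lambda\omega}h ,\]
where the last equality is \eqref{eq:unit}.
\end{proof}

\subsection{Hardness Result}
\begin{lemma}\label{le:reduction}
There are a constant $C$ and a randomized algorithm that, given a 3-CNF formula of large size $N$ and with $\gamma=\lceil\log_2N\rceil$, constructs an undirected instance of \uprob\ in time $2^{\gamma^C}$. If the formula is satisfiable, then $\lambda^*\ge1/4$. If not, then $\lambda^*\le24/\gamma$ with probability at least $1/2$. The capacities are integers of value at most $2^{\gamma^C}$.
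\end{lemma}
\begin{proof}
Output $\Gamma_h$ with all capacities and supplies multiplied by $\omega^h$. The bounds on $\lambda^*$ follow from Lemmas \ref{le:amplify}, \ref{le:system}, \ref{le:easy} and \ref{le:hard}. The numbers $K,h,L$, $\log\kappa$ and $\log|Y|$ are all $\gamma^{O(1)}$. So $\Gamma$ has size $s=2^{\gamma^{O(1)}}$, and $\Gamma_h$ has size $s^{O(h)}=2^{\gamma^{O(1)}}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, unless $\NP\subseteq\BPQP$, no deterministic or randomized polynomial-time algorithm approximates \uprob\ on undirected graphs within $(\log n)^c$ for all large $n$.
\end{theorem}
\begin{proof}
Let $c=1/(2C)$, and run such an algorithm on the instance of Lemma \ref{le:reduction}. Here $n\ge|Y|$ is large, and $(\log_2 n)^c\le\sqrt\gamma$. If the formula is satisfiable, the algorithm finds targets of value at least $1/(4\sqrt\gamma)$, which exceeds $24/\gamma$ for large $N$. If it is not, then with probability at least $1/2$ no such targets exist. The value of given targets can be computed in polynomial time. So a constant number of repetitions decides satisfiability with bounded error, in time $2^{\mathrm{polylog}\,N}$.
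\end{proof}

\section{An Algorithm, and Hardness of \dprob}
We now give an algorithm that works on both directed and undirected graphs, and then show two limits on improving it. For $\lambda>0$, let $\mathrm{LP}(\lambda)$ be the following linear system. It has a number $x_{i,v}\ge0$ and a flow $\flow_{i,v}$ for each commodity $i$ and each $v\in C_i$, where $C_i=V$ if targets are unrestricted.
\begin{align*}
&\textstyle\sum_{v}x_{i,v}=1 &&\text{for all } i,\\
&\flow_{i,v}\text{ satisfies }\lambda x_{i,v}\,(\dem_i\circ v)&&\text{for all } i,v,\\
&|\flow_{i,v}(e)|\le x_{i,v}\,\capa(e)&&\text{for all } i,v,e,\\
&\textstyle\sum_{i,v}|\flow_{i,v}(e)|\le\capa(e)&&\text{for all } e.
\end{align*}
It is feasible whenever $\lambda\le\lambda^*$. We round it with the method of \cite{RT,Raghavan}, and assume $m\ge3$.

\begin{lemma}\label{le:round}
Given a solution of $\mathrm{LP}(\lambda)$ and integers $t\ge1$, $b\ge2$, one can find $t$ targets $v_{i,1},\dots,v_{i,t}\in C_i$ for each $i$, and flows satisfying all $\lambda\dem_i\circ v_{i,j}$, whose total load on each edge $e$ is at most $\capa(e)(\ln m+(b-1)t)/\ln b$. The algorithm is deterministic, and its time is polynomial in $t$ and the input size.
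\end{lemma}
\begin{proof}
For each $i$ and each $j\in[t]$, independently choose $v$ with probability $x_{i,v}$ and use the flow $\flow_{i,v}/x_{i,v}$. Let $Z_{i,j}(e)\in[0,1]$ be its load on $e$ divided by $\capa(e)$. Then $\sum_{i,j}\mathbb EZ_{i,j}(e)\le t$. So
\[\Phi=\sum_e\prod_{i,j}\big(1+(b-1)Z_{i,j}(e)\big)\]
has expectation at most $m\exp((b-1)t)$. Its conditional expectations are easy to compute, so we can fix the choices one at a time and end with $\Phi\le m\exp((b-1)t)$. Since $b^z\le1+(b-1)z$ on $[0,1]$, every edge has $b^{\sum_{i,j}Z_{i,j}(e)}\le\Phi$.
\end{proof}

\begin{algorithm}[H]
\caption{An approximation algorithm for \uprob\ and \dprob.}\label{alg:lp}
\textbf{Input:} a network, supply vectors $\dem_1,\dots,\dem_k$, candidate sets $C_1,\dots,C_k$\\
\textbf{Output:} $v_i\in C_i$, $1\le i\le k$
\begin{algorithmic}[1]
\State For each $i$, find the best target in $C_i$ for commodity $i$ alone
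\State Let $\lambda$ be the least of the $k$ values; if $\lambda\in\{0,\infty\}$, output these targets and stop
\While{$\mathrm{LP}(\lambda)$ is infeasible}
\State Halve $\lambda$
\EndWhile
\State Output the targets of Lemma \ref{le:round} with $t=1$ and $b=1+\lceil\ln m\rceil$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg:lp} is a deterministic $O(\log n/\log\log n)$-approximation for \uprob\ and \dprob, with or without restricted targets.
\end{theorem}
\begin{proof}
The initial $\lambda$ satisfies $\lambda/k\le\lambda^*\le\lambda$, and the targets of Line 1 attain the lower bound. This settles the case $\lambda\in\{0,\infty\}$. Otherwise the loop stops after $O(\log k)$ rounds with $\lambda\ge\lambda^*/2$. The rounded flows become valid after division by $O(\log m/\log\log m)$. Finally, $m\le n^2$ once parallel edges are merged.
\end{proof}

On directed graphs the exponent of this ratio is the best possible.

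\begin{theorem}\label{thm:dihard}
For any constant $0<\epsilon<1$, unless $\NP\subseteq\QP$, \dprob\ has no deterministic $(\log n)^{1-\epsilon}$-approximation.
\end{theorem}
\begin{proof}
Take the instance of Lemma \ref{le:LC} with $\gamma=\lceil\log_2N\rceil^{\lceil2/\epsilon\rceil}$. A \emph{conflict} consists of a vertex $b\in B$ and pairs $(a_1,\beta_1),\dots,(a_\gamma,\beta_\gamma)$, where the $a_j$ are distinct neighbors of $b$ and the $\beta_j\in\Sigma_B$ are distinct. All arcs below have capacity 1, and all sources have supply 1.

Each $a\in A$ is a commodity. It has sites $v_{a,\alpha}$ for $\alpha\in\Sigma_A$, and two sources with arcs to all these sites. For each conflict, add an arc $(z,z')$ on two new vertices. For each pair $(a,\beta)$ of the conflict, add a source of commodity $a$, with arcs to $z$ and to the sites $v_{a,\alpha}$ such that $\pi_{ab}(\alpha)\neq\beta$. Add arcs from $z'$ to the remaining sites of $a$.

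\textbf{Part 1:} the formula is satisfiable. Choose the sites given by a labeling of value 1. In each conflict at most one $\beta_j$ is the label of $b$, so at most one source needs the arc $(z,z')$. Hence $\lambda^*\ge1$.

\textbf{Part 2:} the formula is not satisfiable. Consider targets of positive value. The target of $a$ is reachable from its first two sources, so it is a site $v_{a,\alpha_a}$. Some $b$ has at least $\gamma$ distinct values $\pi_{ab}(\alpha_a)$ among its neighbors, since otherwise giving each $b$ its most frequent value would satisfy more than a fraction $1/\gamma$ of the edges. These values give a conflict whose $\gamma$ sources must all use $(z,z')$. Hence $\lambda^*\le1/\gamma$.

The instance has size $N^{O(\gamma\log\gamma)}$. So $\log n=O(\gamma^{1+\epsilon/2}\log\gamma)$ and $(\log n)^{1-\epsilon}=o(\gamma)$.
\end{proof}

On undirected graphs, a much smaller gadget than that of Section \ref{sec:gadget} limits the LP.

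\begin{theorem}\label{thm:gap}
There are arbitrarily large undirected instances, with unrestricted targets, for which $\mathrm{LP}(1)$ is feasible and $\lambda^*=O(\sqrt{\log\log n/\log n})$.
\end{theorem}
\begin{proof}
Let $R\ge2$. The gadget $\Gamma$ has vertices $p,p',u_1,\dots,u_R,v_1,\dots,v_R$. For each pair $(r,s)\in[R]^2$ it has a strand $p,u_r,v_s,p'$ on three edges of its own, and a side edge $\langle u_r,v_s\rangle$ of capacity $1/R$. There is one commodity, with supply 1 at each $u_r$. Let $h=\omega=R^2$. The instance is $\Gamma_h$, and it has $\log n=\Theta(R^2\log R)$.

\textbf{Step 1:} $\lambda^*\le4/(R-1)$. Every spot is contained in some set $\{p,u_r,v_s,p'\}$. Let $\phi=0$ at $p$ and $u_r$, let $\phi=1$ at $v_s$ and $p'$, and let $\phi=1/2$ elsewhere. Let the length of an edge be the change of $\phi$ along it. Then (H1) holds with $\Lambda=1$. The sum in (H2) is 1, and the sum in (H3) is at least $(R-1)/2$. So $\Gamma$ is $(h,(R-1)/2)$-hard, and Lemma \ref{le:amplify} applies.

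\textbf{Step 2:} $\mathrm{LP}(1)$ is feasible. We show by induction that $\Gamma_j$ has a solution that leaves room for a unit flow between the poles. This is clear for $j=0$. Consider $\Gamma_j$ before the division by $\omega$, and use the inductive solution in each copy.

Let $\vec\psi_{r,s}$ be the unit flow from $u_r$ to $v_s$ that sends $1/(R+1)$ along the side edge and $R/(R+1)$ along the pole-to-pole flow of the parallel copy. These flows have disjoint supports and respect the capacities. For the commodity of $\Gamma$, put $x_{v_s}=1/R$ and $\flow_{v_s}=\frac1R\sum_r\vec\psi_{r,s}$. Send one unit along each strand, using $\vec\psi_{r,s}$ for its middle edge. The total use of $\vec\psi_{r,s}$ is $1+1/R$. This puts $1/R$ on the side edge and one unit through the copy, so all constraints hold. After the division by $\omega$, one unit goes between the poles.
\end{proof}

\section{Other Variants of \uprob}
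Theorems \ref{thm:main} and \ref{thm:alg} already cover restricted targets. We turn to other variants considered in \cite{LPW}. A directed graph is \emph{symmetric} if all arcs have the same capacity and the reverse of each arc is present. In the \emph{unsplittable} model, each source of each commodity must use a single path.

\begin{corollary}\label{cor:variants}
There is a constant $c'>0$ such that, unless $\NP\subseteq\BPQP$, none of the following has a $(\log n)^{c'}$-approximation:
\begin{enumerate}
\item \uprob\ on simple undirected graphs with unit capacities;
\item \dprob\ on symmetric directed graphs;
\item \uprob\ on undirected graphs in the unsplittable model.
\end{enumerate}
\end{corollary}
\begin{proof}
We modify the instance of Lemma \ref{le:reduction}, keeping its size $2^{\gamma^{O(1)}}$ and losing at most a factor 2 in the gap. The proof of Theorem \ref{thm:main} then applies.

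\textbf{Case 1.} Replace each edge $e=\langle u,u'\rangle$ by $\capa(e)$ paths of two unit edges. A target at a new middle vertex does not help. Indeed, suppose that it receives signed amounts $z$ from $u$ and $z'$ from $u'$, with $|z|\ge|z'|$. Move the target to $u$ and send $z'$ along the whole path. No load increases, so $\lambda^*$ is unchanged.

\textbf{Case 2.} In the graph of Case 1, replace each edge by two opposite unit arcs. The new optimum lies between $\lambda^*$ and $2\lambda^*$.

\textbf{Case 3.} Let $m$ be the number of edges before the modification. For each commodity and each source $u$ with supply $z$, move the supply to $m$ new leaves attached to $u$ by edges of capacity $z$, giving $z/m$ to each leaf. Contracting these edges turns any solution into a solution of the old instance, so the optimum does not increase.

Conversely, take a valid family of flows of rate $1/4$ in the old instance. The flow from $u$ decomposes into at most $m$ paths, with shares $z_1,z_2,\dots$ summing to 1. Since $\sum_j\lfloor2mz_j\rfloor\ge m$, we can assign the leaves to paths so that path $j$ gets at most $2mz_j$ of them. Loads at most double, so we get an unsplittable solution of rate $1/8$.
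\end{proof}

Finally we allow several targets. A \emph{$t$-target solution} chooses at most $t$ targets for each commodity and divides its supply among them in any way. Its value is defined as before. We still compare it with the one-target optimum $\lambda^*$.

\begin{theorem}\label{thm:multi}
A $\lceil\ln m\rceil$-target solution of value at least $\lambda^*/6$ can be found in polynomial time. On the other hand, let $c$ be the constant of Theorem \ref{thm:main}. Unless $\NP\subseteq\BPQP$, no polynomial-time algorithm finds, on all undirected instances, a solution with at most $(\log n)^{c/3}$ targets per commodity and value at least $\lambda^*/(\log n)^{c/3}$.
\end{theorem}
\begin{proof}
\textbf{Part 1.} Run Algorithm \ref{alg:lp}, but apply Lemma \ref{le:round} with $t=\lceil\ln m\rceil$ and $b=2$. Average the $t$ flows of each commodity. The rate is $\lambda\ge\lambda^*/2$, and capacities are exceeded by a factor of at most $2/\ln2<3$.

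\textbf{Part 2.} Suppose that we are given a $t$-target solution of value $\lambda^*/\rho$. For each commodity $i$, let $v_i$ be the target that receives the most. We claim that $v_1,\dots,v_k$ have value at least $\lambda^*/(1+t+t\rho)$. For $t,\rho\le(\log n)^{c/3}$ and large $n$, this contradicts Theorem \ref{thm:main}.

Decompose the given flows and those of an optimal one-target solution into paths, and let $v_i^*$ be the optimal targets. Let $\mu_i(u)\le|\dem_i(u)|$ be the part of the supply at $u$ that the given solution sends to $v_i$. Choose $t_i\le t$ with $t_i\sum_u\mu_i(u)=\sum_u|\dem_i(u)|$. Route commodity $i$ at rate 1 in three legs:
\begin{itemize}
\item send all its supply to $v_i^*$ along the optimal paths;
\item send $t_i\mu_i(u)$ back to each source $u$ along the same paths reversed;
\item send these amounts to $v_i$ along the given paths.
\end{itemize}
Summed over all commodities, the three legs load each edge by at most $1/\lambda^*$, $t/\lambda^*$ and $t\rho/\lambda^*$ times its capacity. The claim follows.
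\end{proof}

\section{Conclusion}
Unless NP has randomized quasi-polynomial algorithms, the best approximation ratio for target location is a power of $\log n$ up to the value of the exponent, on undirected as well as directed networks. The independence of the commodities on trees is thus far from the general picture. Several questions remain.
\begin{enumerate}
\item What is the right exponent on undirected graphs? We place it between a small constant and 1. In particular, can the LP be rounded with ratio about $\sqrt{\log n}$, matching Theorem \ref{thm:gap}? This would separate \uprob\ from \dprob.
\item Our reduction is randomized and has quasi-polynomial size. Does the same hardness hold assuming only $\mathrm P\ne\NP$?
\item The hard instances use commodities of very different sizes, and a rich network. What ratio is possible when all commodities have the same total supply, or when the network is planar?
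\end{enumerate}

\end{document}
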